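\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1 (Restated).}\itshape}{\par\medskip}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\df}{\mathsf{d}}
\newcommand{\Con}{\mathsf{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\eps}{\epsilon}

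\title{A near-optimal lower bound on the space overhead\\ of fault-tolerant quantum computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fawzi, M\"uller-Hermes and Shayeghi (ITCS 2022) showed that a fault-tolerant simulation of circuits of width $n$ and length $T$ needs $\max\{n/\Q(\cN),\alpha_\cN\log T\}$ physical qubits, where the noise $\cN$ is a non-unitary qubit channel with quantum capacity $\Q(\cN)$. Their model permits arbitrary ideal operations between the layers of noise and a perfect classical memory. We give a nearly exact description of the space needed in this model, for every finite-dimensional noise channel.

We prove that if $n$ qubits can be stored for $T$ steps with error $\eps\le1/4$, then some code protects $n-O(\log\log(T/\eps))$ qubits against a \emph{single} layer of noise with error $(\eps/T)\,\mathrm{polylog}(T/\eps)$. The constants do not depend on the noise or on any dimension. Up to these losses, decoding and re-encoding the best block code in every step is therefore optimal. For one logical qubit we determine the maximal storage time up to a constant factor.

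As an application, for every non-unitary qubit channel of positive capacity, and for $T/\eps$ above a fixed polynomial in $n$, the number of physical qubits is at least
\[
n/\Q(\cN)+\Omega\Big(\sqrt{n\log(T/\eps)}+\log(T/\eps)\Big).
\]
For dephasing and amplitude damping noise this is attained in the model, up to the constant in the $\Omega$.
\end{abstract}

\section{Introduction}

Below a threshold noise level, quantum circuits of any length can be simulated reliably~\cite{AB}. If the circuits are not too long, a constant number of physical qubits per logical qubit suffices~\cite{Got,FGL}. Fawzi, M\"uller-Hermes and Shayeghi~\cite{FMS} identified two obstructions that apply to all schemes. Under i.i.d.\ noise given by a non-unitary qubit channel $\cN$, simulating circuits of width $n$ and length $T$ takes at least
\begin{equation}\label{eq:FMS}
\max\{n/\Q(\cN),\ \alpha_\cN\log T\}
\end{equation}
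physical qubits. The first term comes from sending all $n$ qubits through one layer of noise, and the second from sending one qubit through all $T$ layers. The bound does not capture the cost of doing both at once. For example, it leaves open whether the overhead $1/\Q(\cN)$ can be sustained for $2^{\tau n}$ steps when $\tau>0$ is small.

There is a natural candidate for the true cost. Choose a block code that fails with probability $\eps/T$ on one layer of noise, and decode and re-encode it in every step. The union bound gives total error $\eps$. It is not clear that a scheme has to work this way. It may never return to a code space, it may let errors from different steps cancel, and it may spend the whole computation at a constant distance from every correctly encoded state. We show that these freedoms give almost no advantage: a code with error close to $\eps/T$ can be extracted from any memory that survives $T$ steps.

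\subsection{The model}\label{sec:model}

We use the circuit model of~\cite{FMS}, extended to systems of any finite dimension. Let $\Phi$ be the maximally entangled state between $n$ qubits and a reference $R$. The \emph{error} of a channel $\cM$ on $n$ qubits is its entanglement infidelity $1-\Tr[\Phi\,(\cI_R\otimes\cM)(\Phi)]$.

Let $\cT$ be a channel that describes one layer of noise on the entire quantum register. Let $\Delta$ be the completely dephasing channel on a register of arbitrary finite size, which serves as a perfect classical memory. An \emph{$(n,T,\eps)$-memory} for $\cT$ is a sequence of arbitrary channels $\cL_0,\dots,\cL_T$ such that
\[
\cL_T\circ(\cT\otimes\Delta)\circ\cL_{T-1}\circ\cdots\circ\cL_1\circ(\cT\otimes\Delta)\circ\cL_0
\]
is a channel on $n\ge1$ qubits with error at most $\eps$. The layers $\cL_t$ may measure, adapt to the classical record, and bring in fresh systems. For i.i.d.\ noise on $m$ physical systems we take $\cT=\cN^{\otimes m}$.

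We write $\delta_k(\cT)$ for the least error with which $k$ qubits can be sent through one use of $\cT$, using an arbitrary encoder and decoder and no assistance. The two quantities that we compare are the minimal \emph{width} and the minimal \emph{block length},
\begin{align*}
W_\cN(n,T,\eps)&=\min\{m\ge1:\ \cN^{\otimes m}\text{ has an }(n,T,\eps)\text{-memory}\},\\
B_\cN(n,\delta)&=\min\{m\ge1:\ \delta_n(\cN^{\otimes m})\le\delta\},
\end{align*}
where $\min\emptyset=\infty$. A fault tolerance scheme of accuracy $\eps$ in the sense of~\cite{FMS} needs at least $W_\cN(n,T,\eps)$ physical systems (Section~\ref{sec:schemes}). Logarithms are in base two.

\subsection{Main results, proof techniques, and earlier bounds}

\textbf{Storage times.} The main technical result is a converse to the union bound.

\begin{theorem}\label{thm:memory}
There is a universal constant $C\ge5$ with the following property. Let $\cT$ be a finite-dimensional channel that has an $(n,T,\eps)$-memory, where $0<\eps<1$, and put $L=\log(4T/\eps)/(1-\eps)$. Then
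\begin{enumerate}
\item[(i)] $\delta_k(\cT)\le L^C\eps/T$ for every integer $1\le k\le n-C\log L$;
\item[(ii)] $\delta_1(\cT)\le17\,\eps/T$, provided that $\eps\le1/4$.
\end{enumerate}
\end{theorem}

No product structure is assumed, so the noise may be correlated across the register. By part (ii) and the union bound, the longest time for which one qubit can be stored with error $\eps\le1/4$ lies between $\lfloor\eps/\delta_1(\cT)\rfloor$ and $17\eps/\delta_1(\cT)$. The corresponding result of~\cite{FMS} is an upper bound $2^{O(m)}$ for i.i.d.\ non-unitary noise on $m$ qubits.

Part (ii) has a short proof based on the concurrence. That proof relies on the reference being a qubit, and part (i) needs a different method. A potential function first locates a time step in which only $O(\eps/T)$ of the stored information is lost. The state at that time is not a good code, since it carries all the earlier errors. We must round it to an exactly encoded state while keeping the loss in that step of order $\eps/T$. To this end we measure the loss by a seminorm, the \emph{defect}, and identify operations that increase it by at most a constant factor. The rounding is assembled from these operations and two random restrictions of the logical space.

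\medskip\noindent
\textbf{Space overhead.} Theorem~\ref{thm:memory} reduces the space cost of fault tolerance to a coding problem for a single layer of noise.

\begin{theorem}\label{thm:width}
Let $\cN$ be a finite-dimensional channel and $0<\eps\le1/4$. With $C$ and $L$ as in Theorem~\ref{thm:memory} and $n_-=\max\{1,\lfloor n-C\log L\rfloor\}$,
\[
B_\cN\big(n_-,\,L^C\eps/T\big)\ \le\ W_\cN(n,T,\eps)\ \le\ B_\cN\big(n,\,\eps/T\big).
\]
Moreover, in this model $B_\cN(n,\eps/T)$ physical systems suffice to simulate any circuit of width $n$ and length $T$ within $2\eps$ in diamond norm.
\end{theorem}

Every converse bound for quantum communication at small error thus becomes a lower bound for fault tolerance. The best coefficient of $\log T$ in~\eqref{eq:FMS} turns out to be the reciprocal of an error exponent (Corollary~\ref{cor:alpha}). We also obtain an explicit bound, in which the maximum in~\eqref{eq:FMS} becomes a sum with an additional cross term. Say that $\cN$ has an \emph{entanglement-breaking part} if $\cN-p\cB$ is completely positive for some $p>0$ and some entanglement-breaking channel $\cB$. Erasure channels and channels of full Choi rank are examples in every dimension.

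\begin{theorem}\label{thm:explicit}
Let $\cN$ be a non-unitary qubit channel, or a finite-dimensional channel with an entanglement-breaking part, and suppose that $\Q(\cN)>0$. There are $c,\ell_0>0$ depending only on $\cN$ such that, for $0<\eps\le1/4$ and $\ell=\log(T/\eps)\ge\ell_0$,
\begin{equation}\label{eq:explicit}
W_\cN(n,T,\eps)\ \ge\ \big(1-(\eps/T)^c\big)\frac{n}{\Q(\cN)}+c\big(\sqrt{n\ell}+\ell\big).
\end{equation}
If $\Q(\cN)$ equals the maximal coherent information of one use of $\cN$, then also $W_\cN(n,T,\eps)\le n/\Q(\cN)+O_\cN(\sqrt{n\ell}+\ell)$.
\end{theorem}

The factor $1-(\eps/T)^c$ tends to one as $\eps\to0$, which is the limit used in~\cite{FMS} to derive the capacity term. Once $T/\eps\ge n^{1/c}$, it costs only a constant number of qubits. For dephasing and amplitude damping channels of positive capacity, and $T/\eps$ above a fixed polynomial in $n$, we therefore have
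\[
W_\cN(n,T,\eps)=n/\Q(\cN)+\Theta_\cN\big(\sqrt{n\ell}+\ell\big).
\]
For all channels in the theorem and every $\tau>0$, circuits of length $2^{\tau n}$ require asymptotic overhead at least $1/\Q(\cN)+c(\sqrt\tau+\tau)$. This answers the question raised above.

Besides~\cite{FMS}, the closest earlier result is due to Bharti, Haug and Tanggara~\cite{BHT}. For sufficiently weak erasure noise they show that the optimal number of storage locations is $\Theta(T(n+\log(T/\eps)))$, and they show that a growing reliability cost persists for non-unitary qubit noise. The same order is attained with noisy recovery in~\cite{BHKT}. These results fix the width up to a constant factor, and at that precision a maximum and a sum are the same. Theorem~\ref{thm:explicit} keeps the exact leading coefficient and finds the order of the excess, while Theorem~\ref{thm:width} covers all channels.

Our upper bounds use the ideal layers of the model and do not give schemes built from noisy gates of bounded size. We have not optimized $C$, and we do not know whether the factors of $L$ are needed when $\eps\le1/4$.

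\subsection{Further related work on noisy memories}

Lower bounds that take gate size or geometric locality into account appear in~\cite{UNC,BFS}. The recent strong converse for the quantum capacity~\cite{CT,BT} yields the term $(1-o(1))n/\Q(\cN)$ at every fixed error, with no dependence on $T$. Error exponents for a single layer of erasure noise are studied in~\cite{Cheng,MF}. Storage without intermediate operations is treated in~\cite{FRT,SD}, and the classical analogue of our model is the line network of~\cite{NFT}.

Kitaev~\cite{Kit} extracts encoding and decoding maps from an almost idempotent channel; see also~\cite{LLR}. There the hypothesis already holds with the small error that appears in the conclusion. Our hypothesis is a constant error at the end of a long sequence of different channels.

Several ingredients of the proofs are known. Section~\ref{sec:qubit} uses the mechanism behind the factorization law for concurrence of Konrad et al.~\cite{Kon}. The squared defect is a noncommutative Dirichlet form in the sense of Cipriani~\cite{Cip}. Writing such forms through twisted derivations is an idea of Vernooij and Wirth~\cite{VW}, and our formula uses the rotated Petz maps of~\cite{JRSWW}. The potential function is built from the fidelity of the Petz recovery map~\cite{BK}, and the first random restriction is a standard decoupling estimate~\cite{DBWR}. Comparing with a noisier channel, as we do for Theorem~\ref{thm:explicit}, goes back to Haroutunian~\cite{Har}.

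\section{Preliminaries}\label{sec:prelim}

\textbf{Operator inequalities.} All spaces are finite-dimensional. We write $\|\cdot\|_p$ for the Schatten norms, $\|\cdot\|$ for the operator norm or the norm of a vector, and $|A|=(A^\dagger A)^{1/2}$. Inverses are taken on the support. Besides H\"older's inequality, which holds for all positive exponents, we use the following standard facts.
\begin{itemize}
\item \emph{Powers--St\o rmer}~\cite{PS}: $\|A-B\|_2^2\le\|A^2-B^2\|_1$ for $A,B\ge0$.
\item \emph{Araki--Yamagami}~\cite{AY}: $\||A|-|B|\|_2\le\sqrt2\|A-B\|_2$.
\item \emph{Factorization}: if $\|Av\|\le\sum_{i=1}^s\|B_iv\|$ for all $v$, then $A^\dagger A\le s\sum_iB_i^\dagger B_i$, and hence $A=\sum_iG_iB_i$ with $\|G_i\|\le\sqrt s$.
\item \emph{Block positivity}: if $\left(\begin{smallmatrix}A&X\\X^\dagger&B\end{smallmatrix}\right)\ge0$, then $X=A^{1/2}GB^{1/2}$ with $\|G\|\le1$.
\item \emph{Pinching}: a positive matrix of $M\times M$ blocks is at most $M$ times its block-diagonal part.
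\item \emph{Von Neumann's inequality}: if $\|G\|\le1$ and $\varphi$ is holomorphic near the closed unit disc, then $\|\varphi(G)\|\le\max_{|\zeta|\le1}|\varphi(\zeta)|$.
\end{itemize}

\noindent
\textbf{Codes and decoupling.} See~\cite{Wat} for background. We use $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. Let $\rho_{RBE}$ be pure with maximally mixed marginal $\pi_R$. By Uhlmann's theorem, the least error of a decoder acting on $B$ is $\delta=1-\max_\sigma F(\rho_{RE},\pi_R\otimes\sigma_E)$. The Fuchs--van de Graaf inequalities then give
\begin{equation}\label{eq:decouple}
\delta\le\|\rho_{RE}-\pi_R\otimes\rho_E\|_1\le4\sqrt\delta .
\end{equation}
The number of logical qubits of a code or a memory can be reduced without increasing the error, by feeding maximally mixed states into the unused inputs. The next lemma is also standard (cf.~\cite{BKN}).

\begin{lemma}\label{lem:generation}
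Let $R$ consist of $k$ qubits. Suppose that some joint state of $R$ and the input of $\cT\otimes\Delta$ can be decoded, after the channel, to a state of fidelity at least $1-\delta$ with $\Phi$. Then $\delta_k(\cT)\le4\delta$.
\end{lemma}

\begin{proof}
Conditioning on the best value of the classical register gives a state $\omega$ and a decoder for $\cT$ alone with fidelity at least $1-\delta$. Then $F(\omega_R,\pi_R)\ge1-\delta$. By Uhlmann's theorem there is a state $\omega'$ with $\omega'_R=\pi_R$ and $F(\omega,\omega')\ge1-\delta$. It is the Choi state of an encoder, and the triangle inequality for $\sqrt{1-F}$ gives the claim.
\end{proof}

\noindent
\textbf{Quantum capacity.} The capacity $\Q(\cN)$ is the supremum over $m$ of $1/m$ times the maximal coherent information of $\cN^{\otimes m}$. With $h_2$ the binary entropy, the usual weak converse reads
\begin{equation}\label{eq:weak}
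(1-2\delta)k-h_2(\delta)\le m\,\Q(\cN),\qquad\delta=\delta_k(\cN^{\otimes m}).
\end{equation}
For achievability we use~\cite[Theorem 3.2]{Cheng} together with Lemma~\ref{lem:generation}. If $\rho_{RB}$ is the output of $\cN$ on a pure state and $s\in(0,1]$, then
\begin{equation}\label{eq:gallager}
\delta_k(\cN^{\otimes m})\le4\cdot2^{-s(mJ(s)-k)},\qquad
J(s)=-\frac1s\log\Tr\Big[\big(\Tr_R\rho_{RB}^{1/(1+s)}\big)^{1+s}\Big].
\end{equation}
The function $J$ extends smoothly to $s=0$, where it equals the coherent information of $\rho_{RB}$.

\section{Maximal storage time of a noisy quantum memory}\label{sec:memory}

In this section all constants in $O(\cdot)$ are universal.

\subsection{One logical qubit}\label{sec:qubit}

Let $R$ be a qubit. The concurrence of a positive operator $\rho_{RA}$ is
\[
\Con(\rho)=\inf\Big\{\sum_i2\sqrt{\det\Tr_A\rho_i}\ :\ \rho=\sum_i\rho_i,\ \rho_i\ge0\Big\}.
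\]
It is homogeneous and subadditive, and it does not increase under channels on $A$. For an operator $G$ on $R$ we have $\Con(G\rho G^\dagger)\le|\det G|\,\Con(\rho)$. Since $\sqrt{\det}$ is superadditive on positive $2\times2$ matrices, the infimum may be restricted to rank-one $\rho_i$. For the same reason, $\Con$ is additive over the values of a classical register in $A$.

\begin{lemma}\label{lem:concurrence}
For every channel $\cT$ on $A$ and every $\rho_{RA}\ge0$,
\[
\Con\big((\cI\otimes\cT)(\rho)\big)\le\big(1-\delta_1(\cT)/6\big)\,\Con(\rho).
\]
\end{lemma}

\begin{proof}
By subadditivity we may assume that $\rho$ has rank one. Product vectors give zero on both sides. Any other vector is $(G\otimes V)\ket\Phi$ for an isometry $V$, and has concurrence $|\det G|$. As $G$ commutes with $\cT$, it suffices to treat $G=I$.

Let $\omega_{RBE}$ be the purified output and write $\Con(\omega_{RB})=1-\kappa$. With $P_0=I$ and the Pauli matrices $P_1,P_2,P_3$, expand
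\[
\omega_{RE}=\tfrac12\Big(I\otimes\sigma+\sum_{j=1}^3P_j\otimes D_j\Big).
\]
A projective measurement $\{\Pi_a\}$ on $E$ decomposes $\omega_{RB}$. Put $q_a=\Tr\Pi_a\sigma$ and $d_{ja}=\Tr\Pi_aD_j$. For each $j$,
\[
1-\kappa\le\sum_a\sqrt{q_a^2-d_{ja}^2}\le1-\tfrac12\sum_ad_{ja}^2/q_a .
\]
By Cauchy--Schwarz, $(\Tr OD_j)^2\le2\kappa\Tr\sigma O^2$ for every Hermitian $O$ on $E$. Let $\tau=\frac12I\otimes\sigma$. For Hermitian $O=\sum_{j=0}^3P_j\otimes O_j$ on $RE$ it follows that
\[
\big(\Tr O(\omega_{RE}-\tau)\big)^2=\Big(\sum_{j=1}^3\Tr O_jD_j\Big)^2\le6\kappa\sum_{j=0}^3\Tr\sigma O_j^2=6\kappa\Tr\tau O^2 .
\]
So for any projective measurement on $RE$, the outcome distributions $p'$ of $\omega_{RE}$ and $q'$ of $\tau$ satisfy $\sum(\sqrt{p'}-\sqrt{q'})^2\le\sum(p'-q')^2/q'\le6\kappa$. The fidelity is attained by such a measurement, so $\sqrt{F(\omega_{RE},\tau)}\ge1-3\kappa$. Uhlmann's theorem gives $\delta_1(\cT)\le6\kappa$.
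\end{proof}

\subsection{The defect}\label{sec:defect}

Fix a channel $\cS$ and an input state $\rho_\inn$, and put $\rho_\out=\cS(\rho_\inn)$. Let $H_\inn,H_\out$ be the supports of these states, and let $A_j:H_\inn\to H_\out$ be the restricted Kraus operators. Define the completely positive map
\[
\Gamma(Y)=\rho_\out^{-1/4}\,\cS\big(\rho_\inn^{1/4}Y\rho_\inn^{1/4}\big)\,\rho_\out^{-1/4}.
\]

A \emph{pair} $x=(x_\inn,x_\out)$ consists of two matrices of the same shape, whose entries are operators on $H_\inn$ and on $H_\out$ respectively. We identify it with $x_\inn\oplus x_\out$. Thus products, adjoints, functions and inequalities are taken componentwise, and $\|x\|_2^2=\|x_\inn\|_2^2+\|x_\out\|_2^2$. Polar decompositions and factorizations are also taken componentwise. A \emph{row of length $K$} is a pair of shape $1\times K$, and an \emph{entry} is a pair of shape $1\times1$. The \emph{defect} $\df(x)$ is defined by
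\[
\df(x)^2=\|x_\inn\|_2^2+\|x_\out\|_2^2-2\operatorname{Re}\Tr\big[x_\out^\dagger\Gamma(x_\inn)\big],
\]
where $\Gamma$ acts entrywise.

\begin{lemma}\label{lem:calculus}
The defect is a seminorm with the following properties.
\begin{enumerate}
\item[(a)] $\df(x)^2=\sum_{i,j}\df(x_{ij})^2$ and $\df(x^\dagger)=\df(x)\le\sqrt2\|x\|_2$. For a scalar matrix $S$, $\df(xS)\le\|S\|\,\df(x)$.
\item[(b)] $\df(|x|)\le\sqrt2\,\df(x)$. In particular, $y=(\sum_ix_i^\dagger x_i)^{1/2}$ satisfies $\df(y)^2\le2\sum_i\df(x_i)^2$.
\item[(c)] For pairs $g,y,h$ of compatible shapes,
\[
\df(gyh)\le\|h\|\,\df(gy)+\|g\|\,\df(yh)+\|g\|\|h\|\,\df(y).
\]
\end{enumerate}
\end{lemma}

Note that (c) requires no bound on the defects of $g$ and $h$.

\begin{proof}
Put $A_j(\zeta)=\rho_\out^{-\zeta}A_j\rho_\inn^{\zeta}$. For real $s$ let $a_{j,s}=A_j(\ii s)$ and $b_{j,s}=A_j(\frac12+\ii s)$. Then
\begin{equation}\label{eq:ab}
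\sum_ja_{j,s}^\dagger a_{j,s}=I,\qquad\sum_jb_{j,s}b_{j,s}^\dagger=I.
\end{equation}
The function $\zeta\mapsto\sum_jA_j(\zeta)YA_j(\frac12-\bar\zeta)^\dagger$ is entire, is bounded on the strip $0\le\operatorname{Re}\zeta\le\frac12$, and equals $\Gamma(Y)$ at $\zeta=\frac14$. The Poisson formula for the strip gives
\[
\Gamma(Y)=\frac12\int\sum_j\big(a_{j,s}Yb_{j,s}^\dagger+b_{j,s}Ya_{j,s}^\dagger\big)\,d\mu(s),
\]
with the probability measure $d\mu=2\,ds/\cosh(2\pi s)$. Define $\partial_{j,s}x=a_{j,s}x_\inn-x_\out b_{j,s}$ entrywise, and $\|\partial x\|^2=\int\sum_j\|\partial_{j,s}x\|_2^2\,d\mu$. Expanding the squares and using~\eqref{eq:ab},
\begin{equation}\label{eq:derivation}
2\,\df(x)^2=\|\partial x\|^2+\|\partial(x^\dagger)\|^2 .
\end{equation}
So $\df^2$ is a positive semidefinite Hermitian form. Also $\|\partial x\|\le\|x_\inn\|_2+\|x_\out\|_2$, and (a) follows.

For Hermitian $u=u^+-u^-$, complete positivity of $\Gamma$ gives
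\[
\df(u)^2-\df(|u|)^2=4\Tr\big[u^+_\out\Gamma(u^-_\inn)\big]+4\Tr\big[u^-_\out\Gamma(u^+_\inn)\big]\ge0 .
\]
Take $u=\left(\begin{smallmatrix}0&x\\x^\dagger&0\end{smallmatrix}\right)$, for which $|u|=|x^\dagger|\oplus|x|$. This proves the first claim in (b). For the second, stack the $x_i$ vertically.

For (c), direct expansion shows that, for each $j$ and $s$,
\[
\partial(gyh)=\partial(gy)\,h_\inn+g_\out\,\partial(yh)-g_\out\,(\partial y)\,h_\inn .
\]
Apply this to $gyh$ and to its adjoint, and combine the two bounds using~\eqref{eq:derivation} and the triangle inequality in $\mathbb R^2$.
\end{proof}

A row with $|X|=I\otimes z$ describes an exact encoding, and a small defect says that the noise nearly preserves it. The next lemma makes this precise.

\begin{lemma}\label{lem:extract}
Let $\cS=\cT\otimes\Delta$. Suppose that a row $X$ of length $K=2^k$ and an entry $z\ge0$ with $z_\out\ne0$ satisfy $\df(X)\le\kappa\sqrt K$ and $\||X|-I\otimes z\|_2\le\kappa\sqrt K$. Then $\delta_k(\cT)\le100\,\kappa^2/\|z_\out\|_2^2$.
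\end{lemma}

\begin{proof}
Put $\nu=\|z_\out\|_2$. We may assume $\kappa\le\nu/5$. By~\eqref{eq:derivation} there is an $s$ with $\sum_j\|\partial_{j,s}X\|_2^2\le2\kappa^2K$. Identify operators $H_\inn\to H$ with vectors in $H\otimes\overline{H_\inn}$. The second factor will be discarded. Prepare the vector $K^{-1/2}\sum_i\ket i_R\otimes\rho_\inn^{\ii s}X_{i,\inn}$, send its factor $H_\inn$ through the Stinespring isometry of $\cS$, and apply the unitary $\rho_\out^{-\ii s}$. The result is
\[
\psi=K^{-1/2}\sum_{i,j}\ket i\otimes a_{j,s}X_{i,\inn}\otimes\ket j .
\]
Write $X_\out=U|X_\out|$, where $U$ is an isometry from $\C^K\otimes H_\out$ into a space containing $H_\out$. Let
\[
\psi'=K^{-1/2}\sum_{i,j}\ket i\otimes U\big(\ket i\otimes z_\out b_{j,s}\big)\otimes\ket j .
\]
By~\eqref{eq:ab}, the map $Y\mapsto(Yb_{j,s})_j$ preserves the Hilbert--Schmidt norm. Hence $\|\psi'\|=\nu$ and $\|\psi-\psi'\|\le(\sqrt2+1)\kappa$, so that $\|\psi\|\ge\nu/2$.

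Consider a decoder that inverts $U$ on its range and keeps only $\C^K$. On $\psi'$ it outputs $\Phi$ exactly. On the normalized $\psi$ its error is therefore at most $\|\psi-\psi'\|^2/\|\psi\|^2\le24\kappa^2/\nu^2$. Now apply Lemma~\ref{lem:generation}.
\end{proof}

\subsection{Finding a time step with small loss}

\begin{lemma}\label{lem:step}
Suppose that $\cT$ has an $(n,T,\eps)$-memory. Put $K=2^n$, $f=1-\eps$ and $\eta=8\sqrt{\eps/T}/f$. For $\cS=\cT\otimes\Delta$ and a suitable $\rho_\inn$, there are a row $X$ of length $K$ and an entry $r\ge0$ such that
\begin{equation}\label{eq:step}
X^\dagger X\le I\otimes r^2,\qquad\|r\|_2^2\le2,\qquad\df(X)\le\eta\sqrt K,\qquad\df(r)\le\eta,
\end{equation}
and $\|X_\out\|_2\ge f^3\sqrt K/6$.
\end{lemma}

\begin{proof}
\textbf{The potential.} For a channel $\cE$ with input space $\C^K$, set $\rho=\cE(I/K)$ and
\[
\xi_{ij}=K^{-1/2}\rho^{-1/4}\cE(\ket i\bra j)\rho^{-1/4},\qquad
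P=\frac1{K^2}\sum_{i,j}\|\xi_{ij}\|_2^2,\qquad P'=\frac1K\sum_j\|\xi_{jj}\|_2^2 .
\]
The map $\ket i\bra j\mapsto\xi_{ij}$ is completely positive, and $\sum_i\xi_{ii}=\sqrt{K\rho}$. Therefore $\|\xi_{jj}\|_2^2\le\Tr[\xi_{jj}\sqrt{K\rho}]=1$. Block positivity and H\"older's inequality give $\|\xi_{ij}\|_2^2\le\|\xi_{ii}\|_2\|\xi_{jj}\|_2$. Thus $P\le P'\le1$.

If $\cE$ is followed by another channel, the map $\Gamma$ of that channel, with $\rho_\inn=\rho$, takes the old $\xi_{ij}$ to the new one. Regarding the two as a pair,
\begin{equation}\label{eq:drop}
\df(\xi_{ij})^2=\|\xi_{ij,\inn}\|_2^2-\|\xi_{ij,\out}\|_2^2 .
\end{equation}
So $P$ and $P'$ never increase as $\cE$ runs through the initial segments of the memory. When $\cE$ is the entire memory, Cauchy--Schwarz gives
\[
f\le K^{-2}\sum_{i,j}\bra i\cE(\ket i\bra j)\ket j=K^{-3/2}\sum_{i,j}\bra i\rho^{1/4}\xi_{ij}\rho^{1/4}\ket j\le K^{-1/2}\,\Tr[\rho^{1/2}]\,\sqrt P\le\sqrt P .
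\]
Hence $f^2\le P\le P'\le1$ at all times. In one of the $T$ noise steps, $P+P'$ drops by at most $2(1-f^2)/T\le4\eps/T$. We fix that step, and from now on the $\xi_{ij}$ are the corresponding pairs.

\textbf{Choosing an index.} The numbers $K^{-1}\sum_i\|\xi_{ij,\out}\|_2^2$ lie in $[0,1]$ and have mean at least $f^2$. So they are at least $f^2/2$ for at least a fraction $f^2/2$ of the indices $j$. By~\eqref{eq:drop}, for one such $j$ the row $\Xi=(\xi_{1j},\dots,\xi_{Kj})$ and the entry $r=\xi_{jj}$ satisfy
\[
\|\Xi_\out\|_2^2\ge Kf^2/2,\qquad K^{-1}\df(\Xi)^2+\df(r)^2\le\frac{8\eps}{Tf^2}=\frac{\eta^2}8 .
\]

\textbf{Imposing the operator bound.} Put $\hat r=I\otimes r$ and
\[
y=(\Xi^\dagger\Xi+\hat r^2)^{1/2},\qquad X=\Xi\,y^{-1}\hat r .
\]
The pairs $g=\Xi y^{-1}$ and $h=y^{-1}\hat r$ are contractions, with $gy=\Xi$, $yh=\hat r$ and $gyh=X$. Thus $X^\dagger X\le\hat r^2$, and Lemma~\ref{lem:calculus} gives $\df(X)\le\df(\Xi)+\df(\hat r)+\df(y)\le\eta\sqrt K$.

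It remains to bound $\|X_\out\|_2$ from below. For the rest of the proof all operators are output components. From $\Xi\hat r=\Xi y^{-1}(\Xi^\dagger\Xi+\hat r^2)y^{-1}\hat r=g\,\Xi^\dagger X+X\hat rh$ we get
\[
\|\Xi\hat r\|_1\le(\|\Xi\|_2+\|\hat r\|_2)\|X\|_2\le2\sqrt K\|X\|_2 .
\]
Let $e=(\ket1\bra j,\dots,\ket K\bra j)$, so that $e^\dagger e=I\otimes\ket j\bra j$. Apply the completely positive map defining the $\xi_{ij}$ to $\left(\begin{smallmatrix}I&e\\e^\dagger&e^\dagger e\end{smallmatrix}\right)\ge0$. Block positivity yields $\Xi=A^{1/2}G\hat r^{1/2}$, where $A=\sqrt{K\rho}$ and $\|G\|\le1$. By H\"older's inequality,
\[
\|\Xi\|_2^4=\big(\Tr A^{1/2}G\hat r^{1/2}\Xi^\dagger\big)^2\le\|A^{1/2}\|_4^2\,\|\hat r^{1/2}\Xi^\dagger\|_{4/3}^2=\sqrt K\,\|\Xi\hat r\Xi^\dagger\|_{2/3}\le\sqrt K\,\|\Xi\hat r\|_1\|\Xi\|_2 .
\]
Together these give $\|X\|_2\ge\|\Xi\|_2^3/(2K)\ge f^3\sqrt K/6$.
\end{proof}

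\subsection{Restricting the logical space}

For a $K\times K$ pair $G$, let $\overline G=K^{-1}\sum_iG_{ii}$. We now shorten the row so that $|X|$ becomes close to a pair of the form $I\otimes x$. The discrepancy will have two parts. The part $w$ is only moderately small, but it has small defect and acts trivially on the logical space. The part $t$ has no structure, but it is exponentially small.

\begin{lemma}\label{lem:restrict}
Let $X,r$ satisfy~\eqref{eq:step}, and put $x=(\overline{X^\dagger X})^{1/2}$. Let $p\ge1$ and $M\ge4p^2$ be integers such that $K_2=K/M^6$ is an integer. There are a row $X'$ of length $K_2$, an entry $w\ge0$ and a $K_2\times K_2$ pair $t$ such that
\begin{equation}\label{eq:close}
\big|\,\|X'v\|-\|(I\otimes x)v\|\,\big|\le\|(I\otimes w)v\|+\|tv\|\qquad\text{for all }v,
\end{equation}
and
\[
K_2^{-1/2}\df(X')+\df(x)+\df(w)=O(M^4\eta),\qquad\|w\|_2^2\le\frac{52p}{\sqrt M},\qquad\|t\|_2\le4\cdot2^{-p}\sqrt{K_2}.
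\]
\end{lemma}

\begin{proof}
By a \emph{random isometry with $N$ blocks} we mean the scalar matrix $S$ obtained by stacking $N^{-1/2}U_1,\dots,N^{-1/2}U_N$ vertically, where the $U_\mu$ are independent Haar unitaries. For a pair $G$ with blocks $G_{\mu\nu}$ we have $S^\dagger GS=N^{-1}\sum_{\mu,\nu}U_\mu^\dagger G_{\mu\nu}U_\nu$, and its mean is $I\otimes\overline G$. After centering, distinct terms of the sum are orthogonal in expectation. This follows from invariance under $U_\mu\mapsto e^{\ii\theta_\mu}U_\mu$, and from independence for two diagonal terms. Hence
\begin{equation}\label{eq:variance}
\E\,\|S^\dagger GS-I\otimes\overline G\|_2^2\le\|G\|_2^2/N^2 .
\end{equation}
In products with matrices, $r$ stands for $I\otimes r$. Note that $x^2\le r^2$, and that $\df(x)\le\sqrt2\eta$ by Lemma~\ref{lem:calculus}(b).

\textbf{First restriction.} Let $K_1=K/M^5$ and $G=r^{-1/2}X^\dagger Xr^{-1/2}$. Since $r^{-1}X^\dagger Xr^{-1}\le I$, we have $\|G\|_2^2\le\Tr X^\dagger X\le2K$. Fix an isometry $S_1$ with $M^5$ blocks for which the deviation in~\eqref{eq:variance} is at most its mean. Put
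\[
Y=XS_1,\qquad D=|Y|-I\otimes x .
\]
The Powers--St\o rmer and H\"older inequalities give
\begin{equation}\label{eq:D}
\|D\|_2^2\le\big\|r^{1/2}(S_1^\dagger GS_1-I\otimes\overline G)r^{1/2}\big\|_1\le\sqrt{2K_1}\cdot\frac{\sqrt{2K}}{M^5}=\frac{2K_1}{M^{5/2}} .
\end{equation}
Moreover $\df(D)=O(\eta\sqrt K)$ and $D^2\le2Y^\dagger Y+2I\otimes x^2\le4I\otimes r^2$.

\textbf{Second restriction.} Write $D^2=rHr$ with $0\le H\le4I$, and split $H$ into $M\times M$ blocks of size $K_2$. Let $\Pi_\mu$ be the spectral projection of $H_{\mu\mu}$ for $(M^{-2},\infty)$, and let $\Pi=\bigoplus_\mu\Pi_\mu$. Then $\overline\Pi\le M^2\overline H$. Two applications of pinching give
\begin{equation}\label{eq:H}
H\le2\Pi H\Pi+2(I-\Pi)H(I-\Pi)\le8\Pi+(2/M)I .
\end{equation}
Let $S$ be a random isometry with $M$ blocks. Then $S^\dagger\Pi S=I\otimes\overline\Pi+Z$, where $Z=M^{-1}\sum_\mu Z_\mu$ and the $Z_\mu$ are independent Hermitian contractions of mean zero. In the expansion of $\E Z^{2p}$, a word vanishes if some index occurs exactly once. Each remaining word has at most $p$ distinct indices, so there are at most $M^pp^{2p}$ of them. With $\theta=2p/\sqrt M\le1$ we obtain
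\[
\|\E(Z/\theta)^{2p}\|\le4^{-p}.
\]
Define $w,t\ge0$ by
\[
w^2=8M^2\,\overline{D^2}+9\theta r^2,\qquad t^2=8\,r(Z/\theta)^{2p}r .
\]
We have $Z\le\theta I+(Z/\theta)^{2p}$ and $2/M\le\theta$. So~\eqref{eq:H} implies
\begin{equation}\label{eq:SDS}
S^\dagger D^2S\le I\otimes w^2+t^2 .
\end{equation}
Since $\E\|t\|_2^2\le16\cdot4^{-p}K_2$, we can fix $S$ so that $t$ obeys the stated bound.

Put $X'=YS$. Then $\|X'v\|=\||Y|Sv\|$ and $\|(I\otimes x)v\|=\|(I\otimes x)Sv\|$. These numbers differ by at most $\|DSv\|$, so~\eqref{eq:SDS} proves~\eqref{eq:close}. By~\eqref{eq:D}, $\|w\|_2^2\le16/\sqrt M+18\theta\le52p/\sqrt M$. Finally $\df(X')\le\df(X)\le M^3\eta\sqrt{K_2}$. As $\overline{D^2}=K_1^{-1}\sum_{i,j}D_{ij}^\dagger D_{ij}$, Lemma~\ref{lem:calculus}(b) gives
\[
\df(w)^2\le16M^2\df(D)^2/K_1+18\,\df(r)^2=O(M^7\eta^2).\qedhere
\]
\end{proof}

\subsection{Rounding to a code}

It remains to remove the part of the space on which $w$ is comparable to $x$. These two entries need not commute, and Lemma~\ref{lem:calculus} does not control a sharp spectral cutoff. We use a holomorphic filter instead.

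\begin{lemma}\label{lem:round}
Let $X'$ be a row of length $K$ that satisfies~\eqref{eq:close} for entries $x,w\ge0$ and a pair $t$. Let $p\ge1$ be an integer, and suppose that each of
\[
K^{-1/2}\df(X'),\quad\df(x),\quad\df(w),\quad K^{-1/2}\|t\|_2,\quad2^{-p}\|x\|_2,\quad2^{-p}\|w\|_2
\]
is at most $\kappa$. Then there are a row $X''$ of length $K$ and an entry $z\ge0$ with
\[
\df(X'')+\||X''|-I\otimes z\|_2=O(p^2\kappa\sqrt K),\qquad\|z_\out\|_2\ge\|x_\out\|_2-6p^2\|w\|_2 .
\]
\end{lemma}

\begin{proof}
\textbf{The filter.} Let $y=(x^2+144w^2)^{1/2}$ and $g=xy^{-1}$. Then $\df(y)=O(\kappa)$, $\|g\|\le1$, and $gy=x=yg^\dagger$. By induction, $g^jy=y(g^\dagger)^j$. Lemma~\ref{lem:calculus}(c), applied to $g\cdot y\cdot(g^\dagger)^j$, gives $\df(g^{j+1}y)\le\df(x)+\df(g^jy)+\df(y)$. Therefore
\begin{equation}\label{eq:powers}
\df(g^jy)=O((j+1)\kappa),\qquad\|g^jy-y\|_2\le j\|x-y\|_2\le12j\|w\|_2,
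\end{equation}
where the last step is the Powers--St\o rmer inequality. Consider
\[
\varphi(\zeta)=2^{-p}\Big(1+\frac1{1+p(1-\zeta)}\Big)^p .
\]
This function is holomorphic near the closed unit disc and has nonnegative Taylor coefficients, with $\varphi(1)=1$ and $\varphi'(1)=p^2/2$. Put
\[
h=\varphi(g^\dagger),\qquad u=\varphi(g)y=yh,\qquad z=|u| .
\]
Then $\|h\|\le1$. Averaging~\eqref{eq:powers} with the Taylor coefficients as weights gives $\df(u)=O(p^2\kappa)$ and $\|u-y\|_2\le6p^2\|w\|_2$. Hence $\df(z)=O(p^2\kappa)$, and $z_\out$ obeys the stated lower bound.

\textbf{The filtered row is bounded below.} From now on, entries act on $\C^K\otimes H$ as their tensor products with $I$. On the closed disc, $1/(1+p(1-\zeta))$ has positive real part. So $\chi=2^{-p}/\varphi$ is holomorphic near the closed disc, with $|\chi|\le1$ on it and $\chi(0)=(1+\frac1{1+p})^{-p}\ge1/3$. Write $\chi(\zeta)=\chi(0)+\gamma(\zeta)\zeta$. By the maximum principle $|\gamma|\le2$, and by von Neumann's inequality $\|\gamma(g)\|\le2$. Since $\chi(g)u=2^{-p}y$ and $gu=xh$, every vector $v$ satisfies
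\[
\tfrac13\|uv\|\le2^{-p}\|yv\|+2\|xhv\| .
\]
Also $\|whv\|\le\frac1{12}\|yhv\|=\frac1{12}\|uv\|$. Applying~\eqref{eq:close} to $hv$ now gives
\begin{equation}\label{eq:below}
\|zv\|=\|uv\|\le12\big(\|X'hv\|+\|thv\|+2^{-p}\|yv\|\big).
\end{equation}

\textbf{The filtered row has small defect.} By~\eqref{eq:close}, $\|X'v\|\le2\|yv\|+\|tv\|$. Factorization gives $X'=g_1y+g_2t$ with $\|g_1\|,\|g_2\|=O(1)$. Lemma~\ref{lem:calculus}(a) shows that $g_2t$ and $g_2th$ have defect $O(\kappa\sqrt K)$, and hence so does $g_1y$. Lemma~\ref{lem:calculus}(c) with $yh=u$ bounds $\df(g_1yh)$. We conclude that $Y=X'h$ satisfies $\df(Y)=O(p^2\kappa\sqrt K)$.

\textbf{Normalization.} By~\eqref{eq:below} and factorization, $I\otimes z=g_3|Y|+q$ with $\|g_3\|=O(1)$ and $\|q\|_2=O(\kappa\sqrt K)$. Taking adjoints,
\[
\tilde z:=|Y|g_3^\dagger=I\otimes z-q^\dagger,\qquad\text{so that}\qquad\df(\tilde z)=O(p^2\kappa\sqrt K).
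\]
Let $Y=U|Y|$ be the polar decomposition, and put $X''=U|Y|g_3^\dagger$. By Lemma~\ref{lem:calculus}(b) and (c),
\[
\df(X'')\le\|g_3\|\,\df(Y)+\df(\tilde z)+\|g_3\|\,\df(|Y|)=O(p^2\kappa\sqrt K).
\]
Finally $|X''|=|\tilde z|$, so the Araki--Yamagami inequality gives $\||X''|-I\otimes z\|_2\le\sqrt2\|q\|_2$.
\end{proof}

We can now assemble the pieces.

\begin{restated}{Theorem~\ref{thm:memory}}
Let $\cT$ be a finite-dimensional channel with an $(n,T,\eps)$-memory, $0<\eps<1$, and let $L=\log(4T/\eps)/(1-\eps)$. For a universal constant $C\ge5$: (i) $\delta_k(\cT)\le L^C\eps/T$ for integers $1\le k\le n-C\log L$; (ii) $\delta_1(\cT)\le17\eps/T$ if $\eps\le1/4$.
\end{restated}

\begin{proof}
(i) Let $f=1-\eps$ and $p=\lceil\log(4T/\eps)\rceil$. Let $M$ be the least power of two with $\sqrt M\ge2^{19}p^5f^{-6}$. Since $L>2$, each of $p$, $1/f$ and $M$ is $L^{O(1)}$. Put $k_0=n-6\log M$. For $C$ large enough, $n-C\log L\le k_0$. So we may assume $k_0\ge1$, and it suffices to bound $\delta_{k_0}(\cT)$.

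Take $X,r,\eta$ from Lemma~\ref{lem:step} and apply Lemma~\ref{lem:restrict}. This gives a row of length $2^{k_0}$, with
\[
\|x_\out\|_2\ge f^3/6,\qquad\|x\|_2\le\sqrt2,\qquad\|w\|_2\le f^3/(72p^2).
\]
Because $2^{-p}\le\eta$, the hypotheses of Lemma~\ref{lem:round} hold with $\kappa=O(M^4\eta)$. The resulting entry satisfies $\|z_\out\|_2\ge f^3/12$. By Lemma~\ref{lem:extract},
\[
\delta_{k_0}(\cT)=O\big(p^4M^8\eta^2/f^6\big)=L^{O(1)}\eps/T .
\]

(ii) We may take $n=1$. Run the memory on half of $\Phi$, whose concurrence is one. The layers $\cL_t$ do not increase the concurrence, and Lemma~\ref{lem:concurrence} applies to each noise step separately for each value of the classical register. So the final state $\rho$ has $\Con(\rho)\le e^{-T\delta_1(\cT)/6}$.

A pure two-qubit state with Schmidt coefficients $\lambda_1,\lambda_2$ has concurrence $2\lambda_1\lambda_2$ and fidelity at most $(\lambda_1+\lambda_2)^2/2$ with $\Phi$. Averaging over decompositions gives $1-\eps\le(1+\Con(\rho))/2$. Therefore $\delta_1(\cT)\le\frac6T\ln\frac1{1-2\eps}\le17\eps/T$ for $\eps\le1/4$.
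\end{proof}

\section{Consequences for fault-tolerant quantum computation}

\subsection{Fault tolerance schemes, memories and block codes}\label{sec:schemes}

In~\cite[Section 4]{FMS}, a scheme has accuracy $\eps$ if the noisy simulation, placed between ideal encoding and decoding maps, is within $\eps$ of the logical circuit in induced trace norm. The simulation is assumed to be at least as long as the logical circuit.

Apply such a scheme to the identity circuit of width $n$ and length $T$. Every pure state is returned with fidelity at least $1-\eps/2$. The entanglement infidelity is $1+2^{-n}$ times the average infidelity, so it is at most $\eps$. Pad the simulation with idle systems to constant width, and absorb any noise steps beyond the first $T$ into the last layer. The result is an $(n,T,\eps)$-memory. The scheme therefore uses at least $W_\cN(n,T,\eps)$ physical systems.

\begin{restated}{Theorem~\ref{thm:width}}
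For every finite-dimensional $\cN$ and $0<\eps\le1/4$, with $n_-=\max\{1,\lfloor n-C\log L\rfloor\}$,
\[
B_\cN(n_-,L^C\eps/T)\le W_\cN(n,T,\eps)\le B_\cN(n,\eps/T).
\]
In this model, $B_\cN(n,\eps/T)$ physical systems suffice to simulate any circuit of width $n$ and length $T$ within $2\eps$ in diamond norm.
\end{restated}

\begin{proof}
The lower bound is Theorem~\ref{thm:memory} for $\cT=\cN^{\otimes m}$. When $n_-=1$ we use part (ii) and $L^C\ge17$.

For the upper bound, take a code for $n$ qubits with error $\delta\le\eps/T$. Apply a uniformly random Pauli operator before encoding, keep its label in the classical register, and undo it after decoding. The resulting channel is a Pauli channel with error $\delta$, so it equals $(1-\delta)\cI+\delta\cM$ for some channel $\cM$. Do this independently in each step, applying the logical layer between decoding and re-encoding. The overall channel is a convex combination in which the ideal circuit has weight $(1-\delta)^T\ge1-\eps$.
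\end{proof}

This identifies the best coefficient of $\log T$.

\begin{corollary}\label{cor:alpha}
Let $\cN$ be a finite-dimensional channel, and let $E=\limsup_{m}\frac1m\log\frac1{\delta_1(\cN^{\otimes m})}\in[0,\infty]$. For fixed $0<\eps\le1/4$,
\[
\liminf_{T\to\infty}\frac{W_\cN(1,T,\eps)}{\log T}=\frac1E .
\]
\end{corollary}

\begin{proof}
If $E<E'<\infty$, then $\delta_1(\cN^{\otimes m})\ge2^{-E'm-O(1)}$ for all $m$. Theorem~\ref{thm:memory}(ii) gives $E'\,W_\cN(1,T,\eps)\ge\log T-O(1)$. If $0<E'<E$, then $\delta_1(\cN^{\otimes m})\le2^{-E'm}$ for infinitely many $m$. For these $m$ and $T=\lfloor\eps2^{E'm}\rfloor$, Theorem~\ref{thm:width} gives $W_\cN(1,T,\eps)\le m$.
\end{proof}

\subsection{An additive lower bound on the space overhead}

A code with very small error must also work for a slightly noisier channel, whose capacity is smaller. The following lemma, proved in the appendix, quantifies this.

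\begin{lemma}\label{lem:noisier}
Let $\cN$ be as in Theorem~\ref{thm:explicit}. There are constants $a,b,s_0>0$ and channels $\cN_s$, $0<s\le s_0$, such that for all $m,k\ge1$:
\begin{enumerate}
\item[(a)] $\delta_1(\cN^{\otimes m})\ge2^{-bm}$;
\item[(b)] $\Q(\cN_s)\le\Q(\cN)-as$;
\item[(c)] $\delta_k(\cN_s^{\otimes m})\le4\cdot2^{bms^2}\,\delta_k(\cN^{\otimes m})^a$.
\end{enumerate}
\end{lemma}

\begin{restated}{Theorem~\ref{thm:explicit}}
Let $\cN$ be a non-unitary qubit channel, or a finite-dimensional channel with an entanglement-breaking part, with $\Q(\cN)>0$. There are $c,\ell_0>0$ such that for $0<\eps\le1/4$ and $\ell=\log(T/\eps)\ge\ell_0$,
\[
W_\cN(n,T,\eps)\ge\big(1-(\eps/T)^c\big)\,n/\Q(\cN)+c\big(\sqrt{n\ell}+\ell\big).
\]
If $\Q(\cN)$ is the maximal coherent information of one use, then $W_\cN(n,T,\eps)\le n/\Q(\cN)+O_\cN(\sqrt{n\ell}+\ell)$.
\end{restated}

\begin{proof}
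Constants may now depend on $\cN$, and we write $\Q=\Q(\cN)$. Let $m=W_\cN(n,T,\eps)$ and $k=n_-\ge n-O(\log\ell)$. For $\ell_0$ large, Theorem~\ref{thm:memory} gives $\delta_k(\cN^{\otimes m})\le2^{-\ell/2}$. Lemma~\ref{lem:noisier}(a) then implies $m\ge\ell/(2b)$.

Take $s=\gamma\sqrt{\ell/m}$, where the constant $\gamma>0$ satisfies $\gamma\sqrt{2b}\le s_0$ and $b\gamma^2\le a/4$. Then $s\le s_0$, and by part (c) the error $\delta'=\delta_k(\cN_s^{\otimes m})$ is at most $4\cdot2^{-a\ell/4}$. The weak converse~\eqref{eq:weak} for $\cN_s$ and part (b) give
\[
m\Q\ge(1-2\delta')k-h_2(\delta')+a\gamma\sqrt{m\ell}.
\]
In particular $m\Q\ge k/2$ for large $\ell_0$. Thus $m=\Omega(k+\ell)=\Omega(n+\ell)$, and $\sqrt{m\ell}=\Omega(\sqrt{n\ell}+\ell)$. Substituting back,
\[
m\Q\ge\big(1-8\cdot2^{-a\ell/4}\big)n-O(\log\ell)+\Omega\big(\sqrt{n\ell}+\ell\big).
\]
This proves~\eqref{eq:explicit} for small $c$ and large $\ell_0$.

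For the upper bound, use~\eqref{eq:gallager} with an input for which $J(0)=\Q$. There is a constant $V\ge\Q$ such that $J(s)\ge\Q-Vs$ on $[0,1]$. Choose $s=\min\{\Q/(2V),\sqrt{\ell/n}\}$. Then $\delta_n(\cN^{\otimes m})\le2^{-\ell}$ for
\[
m=\Big\lceil\frac{n+(\ell+2)/s}{\Q-Vs}\Big\rceil=\frac n\Q+O\Big(sn+\frac\ell s\Big)=\frac n\Q+O\big(\sqrt{n\ell}+\ell\big).
\]
Theorem~\ref{thm:width} completes the proof.
\end{proof}

If $\Q(\cN)=0$, then~\eqref{eq:weak} bounds $\delta_1(\cN^{\otimes m})$ below by a universal constant. By Theorem~\ref{thm:memory}(ii), no width then suffices for $\eps\le1/4$ once $T/\eps$ exceeds a universal constant.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:noisier}]
Each of the three claims remains true when $a$ is decreased or $b$ is increased, so we may prove them with separate constants.

Suppose that $\cN$ is a qubit channel of Choi rank at least three. For $i=0,1$, the span of its Kraus operators meets the two-dimensional space $\{\ket u\bra i:u\in\C^2\}$ nontrivially. So it contains $\ket{u_0}\bra0$ and $\ket{u_1}\bra1$ for some unit vectors $u_0,u_1$. These are the Kraus operators of an entanglement-breaking channel whose Choi matrix is supported within that of $\cN$. Hence $\cN$ has an entanglement-breaking part. Two cases remain.

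\medskip\noindent
\textbf{Case I: $\cN$ has an entanglement-breaking part.} Write $\cN=(1-p)\cM+p\cB$ with $0<p<1$, and let $\cN_s=(1-s)\cN+s\cB$ for $0<s\le1$.

(a) With probability $p^m$ the channel $\cB$ acts on every system. The error is then at least $1/2$.

(b) The channel $\cN_s^{\otimes m}$ is a mixture of products of $j$ copies of $\cN$ and $m-j$ copies of $\cB$, where $j$ has mean $(1-s)m$. Each $\cB$ is a measurement followed by a preparation. Giving the outcomes to the receiver and conditioning on them shows that such a product has coherent information at most $j\Q(\cN)$. Coherent information is convex in the channel, so $\Q(\cN_s)\le(1-s)\Q(\cN)$.

(c) Fix an optimal code for $\cN^{\otimes m}$. Let $e(S)\in[0,1]$ be its error when $\cB$ acts on the set $S$ of systems and $\cM$ acts on the others. Let $P_s$ be the law of $S$ when each system belongs to it independently with probability $p+s(1-p)$. By Cauchy--Schwarz,
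\[
\Big(\sum_SP_s(S)e(S)\Big)^2\le\sum_S\frac{P_s(S)^2}{P_0(S)}\ \sum_SP_0(S)e(S)=\Big(1+\frac{1-p}ps^2\Big)^m\delta_k(\cN^{\otimes m}).
\]

\medskip\noindent
\textbf{Case II: $\cN$ is a qubit channel of Choi rank two.} Such a channel may be extremal, in which case no mixture is available. We use analytic continuation instead. By~\cite[Section III]{WP}, up to unitaries $\cN$ has the Stinespring isometry
\[
V\ket0=\cos\alpha\,\ket{00}_{BE}+\sin\alpha\,\ket{11}_{BE},\qquad V\ket1=\cos\beta\,\ket{10}_{BE}+\sin\beta\,\ket{01}_{BE}.
\]
By the same reference, the capacity vanishes unless $\cos2\alpha\cos2\beta>0$. In that case it is the maximal coherent information of one use, namely
\begin{equation}\label{eq:WP}
\Q(\cN)=\max_{0\le q\le1}\Big[h_2\Big(\frac{1+x_-}2\Big)-h_2\Big(\frac{1+x_+}2\Big)\Big],\qquad x_\pm=(1-q)\cos2\alpha\pm q\cos2\beta .
\end{equation}
Diagonal unitaries make the four coefficients of $V$ nonnegative. Flipping $B$ and $E$ replaces $(\alpha,\beta)$ by $(\frac\pi2-\alpha,\frac\pi2-\beta)$, and flipping the input and $B$ exchanges $\alpha$ and $\beta$. So we may assume $0\le\alpha\le\beta<\pi/4$. As $\cN$ is not unitary, $\beta>0$.

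Let $\lambda=\sin2\alpha/\sin2\beta\in[0,1]$. For complex $\zeta$ near zero, put
\[
\beta_\zeta=\beta+\zeta,\qquad\alpha_\zeta=\tfrac12\arcsin(\lambda\sin2\beta_\zeta),
\]
and define $V_\zeta$ with these angles. It is holomorphic in $\zeta$. Its columns are orthogonal, with squared norms $\cosh(2\operatorname{Im}\alpha_\zeta)$ and $\cosh(2\operatorname{Im}\beta_\zeta)$. Hence $\|V_\zeta\|\le2^{O(|\zeta|^2)}$. For real $s$, let $\cN_s$ and $\cN_s^c$ be the channels to $B$ and to $E$ defined by $V_s$.

(a) For the Pauli matrix $\mathrm X$ we have $V^\dagger(I\otimes\mathrm X)V=\sin(\alpha+\beta)\mathrm X$. So measuring $\mathrm X$ on $E$ amounts to measuring $\mathrm X$ on the input and sending the outcome through an invertible binary symmetric channel. The completely dephasing channel $\Delta_{\mathrm X}$ in the eigenbasis of $\mathrm X$ is thus $\cN^c_0$ followed by a linear map of diamond norm $1/\sin(\alpha+\beta)$. The channel $\Delta_{\mathrm X}$ is entanglement breaking and is its own complement. Applying~\eqref{eq:decouple} to both channels, with the encoder's environment counted as part of $E$, gives
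\[
\tfrac12\le\delta_1(\Delta_{\mathrm X}^{\otimes m})\le4\sin(\alpha+\beta)^{-m}\sqrt{\delta_1(\cN^{\otimes m})}.
\]

(b) The bracket in~\eqref{eq:WP} vanishes at $q=0$ and $q=1$, while $\Q(\cN)>0$. So for small $s$ the maximizers for $\cN_s$ lie in a fixed compact subinterval of $(0,1)$, on which $|x_-|<x_+<1$. The derivatives of the bracket with respect to $\cos2\alpha$ and $\cos2\beta$ are
\[
\frac{1-q}{\ln2}\big(\operatorname{artanh}x_+-\operatorname{artanh}x_-\big)>0,\qquad\frac q{\ln2}\big(\operatorname{artanh}x_++\operatorname{artanh}x_-\big)>0 .
\]
Now $\cos2\alpha_s$ is nonincreasing in $s$, and $\cos2\beta_s$ has a strictly negative derivative. So the bracket decreases in $s$ at a rate bounded away from zero, uniformly on that subinterval.

(c) We first show that $\cN_s^c$ is a post-processing of $\cN_0^c$ for small $s\le0$. By continuity and compactness of the set of channels, it suffices to treat $\lambda>0$. Then $V_s$ maps the basis vectors $\ket0\pm\sqrt\lambda\ket1$ to product vectors. Their factors on $E$ are the unit vectors $e_s^\pm$ proportional to $\ket0\pm\sqrt{\tan\alpha_s\tan\beta_s}\,\ket1$. The overlap $c_s=\langle e_s^+,e_s^-\rangle$ is positive and decreasing in $s$.

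For $s\le0$ there is therefore an isometry $e_0^\pm\mapsto g^\pm\otimes e_s^\pm$, where the $g^\pm$ are unit vectors with overlap $c_0/c_s$. Its composition with $V_0$ maps the two basis vectors to product vectors with the same factors on $E$ as under $V_s$. The remaining factors have the same Gram matrix in both cases, since both maps are isometries and $c_s\ne0$. So the two maps induce the same channel to $E$, as claimed.

Now take an optimal code for $\cN^{\otimes m}$, with error $\delta=\delta_k(\cN^{\otimes m})$. Let $\psi_{RA^mF}$ be a purification of the encoded state, and define the holomorphic function
\[
Y(\zeta)=\Tr_{B^m}\Big[V_\zeta^{\otimes m}\big(\psi_{RA^mF}-\pi_R\otimes\psi_{A^mF}\big)\big(V_{\bar\zeta}^{\otimes m}\big)^\dagger\Big].
\]
Fix a small $s>0$. On the disc $|\zeta|\le2s$ we have $\|Y(\zeta)\|_1\le2\cdot2^{O(ms^2)}$. On the segment $[-2s,0]$, the post-processing property and~\eqref{eq:decouple} give $\|Y(\zeta)\|_1\le\|Y(0)\|_1\le4\sqrt\delta$.

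Remove this segment from the disc, and let $\omega\in(0,1)$ be its harmonic measure as seen from the point $s$. By scale invariance, $\omega$ is a universal constant. The function $\log\|Y\|_1$ is subharmonic, so the two-constant theorem~\cite{Ran} gives
\[
\|Y(s)\|_1\le(4\sqrt\delta)^\omega\big(2\cdot2^{O(ms^2)}\big)^{1-\omega}\le4\cdot2^{O(ms^2)}\delta^{\omega/2}.
\]
Finally, $\delta_k(\cN_s^{\otimes m})\le\|Y(s)\|_1$ by~\eqref{eq:decouple}.
\end{proof}

\end{document}
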